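# COMPUTING DENSITIES FOR TAME MARKOV RECURSIONS BY LOOKING BACK

Claude

*Autonomous unpublished manuscript*

We construct a density estimator for Markov chains on the unit cube of $\mathbb R^d$ that uses only evaluations of the update rule. The rule must be tame, as is any loop-free program built from arithmetic, comparisons, exponentials and logarithms. It may be discontinuous or deterministic, and no power of the transition kernel need have a density. Suppose that, from a uniform start, the marginal densities are uniformly bounded and converge geometrically fast in $L^1$. Then the stationary density is computed with expected $L^1$ error $O(n^{-1/2})$, up to a power of $\log n$, from an average of $O(n)$ evaluations per point. If the uniform bound is replaced by an $L^p$ bound with $p>1$, the exponent $1/2$ becomes $(p-1)/(2p+1)$. Neither exponent depends on the dimension or on the smoothness of the density. The main tool is a maximal inequality for the fibres of a tame map.

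*Key words.* Markov chain, density estimator, simulation, splitting, o-minimal structure.

## 1. Introduction.

A steady-state mean can typically be estimated at rate $n^{-1/2}$ by anyone who can run the simulation. A steady-state density is harder. For a density on $\mathbb R^d$ with $\alpha$ derivatives, kernel estimators converge at rate $n^{-\alpha/(2\alpha+d)}$, which is slow when the dimension is large or the density is rough.

Henderson and Glynn (2001) showed that the rate $n^{-1/2}$ can be recovered in every dimension when the chain has a known transition density. Their look-ahead estimator averages that density along a simulated path. The first open question in their paper asks how much of this survives without a transition density. Many chains have none. A discrete-event simulation resets only a few clocks at each event, an autoregression may have discrete shocks, and a chaotic map has no noise at all.

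Later work has widened the scope of the method; see Stachurski and Martin (2008), Braun et al. (2012), and L'Ecuyer et al. (2022). Likelihood ratio alternatives are surveyed by L'Ecuyer and Puchhammer (2021). In each case the user must derive a suitable conditional density or weight for the model at hand. For dynamical systems, the standard general-purpose tool is the discretization of Ulam (1960); see Galatolo and Nisoli (2014). It requires $h^{-d}$ cells at mesh $h$. Spectral methods can be far faster, but they rely on smoothness (Wormell 2023).

We give one estimator that applies to a very broad class of programs. Let $X(j)=\Phi(X(j-1),U(j))$ evolve on the unit cube from a uniform start. Suppose that $\Phi$ is *tame* in the sense of §2, and that $X(j)$ has a density $\rho_j$. Our *look-back density estimator* has the following properties.

(1) It only evaluates $\Phi$ at points of its own choosing. It uses no transition density, derivative or inverse.

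(2) If the $\rho_j$ are uniformly bounded, it computes $\rho_T$ to $L^1$ accuracy $\epsilon$ at a mean cost per point of $\epsilon^{-2}$ times a polynomial in $T$ and $\log(1/\epsilon)$ (Theorem 6).

(3) If, in addition, $\rho_j\to\pi$ geometrically fast in $L^1$, it computes $\pi$ at rate $n^{-1/2}$ up to a power of $\log n$. For semialgebraic $\Phi$ the rate is $n^{-1/2}\log^3n$ in every dimension (Theorem 8).

(4) These results need no Lipschitz bound on $\Phi$, no lower bound on its Jacobian, and no smoothness assumption on $\pi$.

Boundedness can be relaxed to an $L^p$ bound, at the price of a smaller exponent that is still independent of $d$. For time-varying recursions we also show that, if one-way functions exist, no algorithm achieves (2) without some control of the densities (Proposition 7).

The idea is easiest to see on a finite state space with transition matrix $P$. Start one particle at $y$, and let a particle at $y'$ leave on average $P(x,y')$ children at each state $x$. The expected size of generation $T$ is $\sum_xP^T(x,y)$. For a uniform start, this is the density of $X(T)$ at $y$ relative to the uniform distribution. Its average over $y$ equals one, so on average the population does not grow. The difficulty is to produce the predecessors $x$ of $y$ when the model can only be run forwards. On a continuous state space we produce them one binary digit at a time, again by branching.

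Several ingredients are known. Running particles backwards is the principle of adjoint Monte Carlo (Spanier and Gelbard 1969). Versions for Markov chains, which use the transition probabilities, appear in Milstein et al. (2007) and Banerjee and Lofgren (2015). Reaching a small set through nested sets is multilevel splitting (Glasserman et al. 1999, Au and Beck 2001). The closest earlier work is that of Prangle et al. (2018). They apply splitting to the random inputs of a single simulator and argue, under simplifying assumptions, that the cost grows like the squared logarithm of the tolerance.

Our contribution is a proof that a scheme of this kind works for every tame map, and that it can be iterated at a cost polynomial in the horizon. The second point is what gives access to the steady state. The $T$-fold composition of $\Phi$ may have exponentially many branches, and with $T$ of order $\log n$, a constant exponential in $T$ would cost a power of $n$.

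Our constants depend on $\Phi$ and may be very large. Error and cost are both averaged over the evaluation point, and each point requires its own run. We work in exact real arithmetic.

The estimator is defined in §2, and the geometric estimates are proved in §3. Transient densities are treated in §4 and stationary densities in §5. Three examples follow in §6, and §7 lists open problems.

## 2. Constructing the look-back density estimator.

Fix $d\ge1$ and $m\ge0$, and put $k=d+m$, $S=[0,1)^d$ and $I=[0,1)^k$. We write points of $I$ as $z=(x,u)$ with $x\in S$. Given $\Phi:I\to S$, let
$$X(j)=\Phi(X(j-1),U(j)),\qquad j\ge1,$$
where $X(0),U(1),U(2),\dots$ are independent and uniform on their unit cubes. Lebesgue measure is denoted by $|\cdot|$, and $e$-dimensional Hausdorff measure by $\mathcal H^e$.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^q$, $q\ge1$, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

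Members of the structure, and maps whose graphs are members, are called *definable*. Anything specified from definable objects by a first-order formula is again definable; examples are suprema and derivatives. A *definable family* consists of the sections of one definable set. We call a map *tame* if it is definable in some o-minimal structure.

ASSUMPTION 1. *The map $\Phi$ is tame, and $X(1)$ has a density.*

REMARK 1. Loop-free programs using arithmetic, roots and comparisons give semialgebraic maps. Adding analytic functions restricted to compact intervals gives *globally subanalytic* maps. One may further add $\exp$, $\log$, and the normal distribution function and its inverse, and the map remains tame (Speissegger 1999). The sine and the integer part are allowed only on bounded ranges.

REMARK 2. An unbounded coordinate can be mapped to $[0,1)$ by a tame change of variable. A finite-valued coordinate, or an atom, can be represented by a subinterval filled with a fresh uniform variable; see Example 2.

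We use four standard facts. For (T1) and (T2) see van den Dries (1998), and for (T3) see Yomdin and Comte (2004, Chapter 5). Fact (T4) is due to Comte et al. (2000); see also Cluckers and Miller (2011, Theorem 1.3).

**(T1)** A definable set is a finite union of $C^2$ manifolds. Its boundary in $\mathbb R^q$ has dimension less than $q$, and definable maps do not raise dimension. A definable map on a cube is $C^2$, with locally constant rank, on an open set of full measure. Within a definable family, the number of connected components of a set is bounded, as is the number of intervals of monotonicity of a function of one variable.

**(T2)** From a definable family of nonempty sets one can choose a point in each member, definably in the parameter.

**(T3)** For a definable family of subsets $E$ of $[0,1]^q$ of dimension at most $e$, there is a constant $C$ with the following properties. For every cube $B$ of side $s\le 2$ we have $\mathcal H^e(E\cap B)\le Cs^e$, and $E$ can be covered by $Cs^{-e}$ cubes of side $s$.

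**(T4)** If $\varphi(a,t)$ is globally subanalytic and integrable in $t$ for each $a$, then $\int\varphi(a,t)\,dt$ is a polynomial in globally subanalytic functions of $a$ and their logarithms. It is therefore definable in $\mathbb R_{\rm an,exp}$, which is o-minimal (van den Dries and Miller 1994).

If $\Phi$ is globally subanalytic, we work in $\mathbb R_{\rm an,exp}$ and set $\nu=0$. Otherwise we work in any o-minimal structure in which $\Phi$ is definable, and set $\nu=m$. Unless stated otherwise, $C$ denotes a constant that depends only on $\Phi$ and may change from line to line. The sets to which we apply (T1)–(T3) lie in finitely many definable families determined by $\Phi$. Scales and thresholds enter these families as real parameters, so the constants do not depend on them.

For $v\in L^1(S)$, let $\mathcal Pv$ be the density of the image of $v(x)\,dz$ under $\Phi$. It exists by Assumption 1, and $X(j)$ has density $\rho_j=\mathcal P^j1$. Let $Q_l(z)\subseteq I$ and $R_l(y)\subseteq S$ be the half-open dyadic cubes of side $2^{-l}$ containing $z$ and $y$. Let $\Pi_lv(y)$ be the average of $v$ over $R_l(y)$. Put
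$$D=2^d,\qquad A_l(y)=\Phi^{-1}(R_l(y)).$$

Fix a depth $L\ge1$. A *stage with target $y$* starts with one particle of level $0$, placed uniformly in $I$. For $l<L$, each particle $z$ of level $l$ makes $D$ independent attempts to reproduce. An attempt has two steps.

(a) Draw uniform points from $Q_l(z)$ until one of them, say $z'$, lies in $A_l(y)$.

(b) If $z'\in A_{l+1}(y)$, make $z'$ a particle of level $l+1$. Otherwise discard it.

Each draw costs one evaluation of $\Phi$. Set $M_0\equiv1$. To generate $M_j(y)$, run a stage with target $y$. For each particle $z=(x,u)$ of level $L$, generate an independent copy of $M_{j-1}(x)$, and add the results.

The *look-back density estimator* $\hat\rho(y)$ is the average of $N$ independent copies of $M_T(y)$. Its *mean cost* is the expected number of evaluations of $\Phi$, integrated over $y\in S$. For a density $f$ we write $E\|\hat\rho-f\|_1=\int_SE|\hat\rho(y)-f(y)|\,dy$.

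PROPOSITION 1. *Under Assumption 1, the procedure terminates a.s., and*
$$v_j(y)\stackrel{\triangle}{=}EM_j(y)=(\Pi_L\mathcal P)^j1(y).$$
*The mean cost of $\hat\rho$ is at most $CNLT$.*

PROOF. Write $A_l=A_l(y)$. We claim that the particles of level $l$ have mean measure
$$D^l\,1_{A_l}(z)\,dz.\tag{1}$$
This holds for $l=0$. If it holds for $l$, a dyadic cube $Q$ of side $2^{-l}$ contains $D^l|Q\cap A_l|$ particles on average. Cubes with $|Q\cap A_l|=0$ are thus a.s. empty, so step (a) terminates. The children of a particle in $Q$ have mean measure $D\,1_{Q\cap A_{l+1}}\,dz/|Q\cap A_l|$. This gives (1) for $l+1$. Taking $l=L$, we get
$$v_j(y)=D^L\int_{A_L(y)}v_{j-1}(x)\,dz=\Pi_L\mathcal Pv_{j-1}(y).$$

An attempt in $Q$ uses $|Q|/|Q\cap A_l|$ draws on average. The expected cost of level $l$ is therefore at most $D^{l+1}2^{-kl}$ times the number of cubes $Q$ that meet $A_l(y)$. Its integral over $y$ is at most $D2^{-kl}$ times the number of dyadic cubes $Q\times R$ of side $2^{-l}$ that meet the graph of $\Phi$. The graph has dimension $k$, so by (T3) this integral is at most $C$. One stage thus has mean cost at most $CL$.

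Finally,
$$\int_SD^L\,1_{A_L(y)}(z)\,dy=1\qquad(z\in I).\tag{2}$$
After integration over $y$, the targets of the next stage therefore again have Lebesgue measure as their mean measure. Induction on $j$ completes the proof. □

REMARK 3. The operator $\Pi_L\mathcal P$ is Ulam's discretization on $2^{dL}$ cells. The estimator evaluates its iterates without bias, at a mean cost linear in $L$. We can therefore afford an extremely fine grid.

## 3. Geometric properties of tame recursions.

The variance of the estimator is large if a small input cube can send much of its mass to a far smaller output set. This does happen, for instance near critical points of $\Phi$. In this section we bound the total effect of all such cubes.

The first lemma rests on the device used for the quantitative Sard theorem in Yomdin and Comte (2004), namely the choice of one point in each fibre.

LEMMA 2. *Let $\psi:E\to\mathbb R^d$ range over a definable family of $C^1$ maps of constant rank $e$ on open sets $E\subseteq[0,1]^q$. Let $J_\psi$ be the product of the nonzero singular values of the derivative of $\psi$. There is a constant $C$, depending only on the family, such that for all $\delta>0$ and all Borel $g\ge0$,*
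$$\mathcal H^e\big(\psi\{J_\psi\le\delta\}\big)\le C\delta,\tag{3}$$
$$\int_Eg(w)\,dw\le C\sup_{y}\int_{\psi^{-1}(y)}g\,d\mathcal H^{q-e}.\tag{4}$$

PROOF. If $e=0$, then $J_\psi=1$ and $\psi$ takes boundedly many values, so both claims are clear. Suppose that $e\ge1$. For $y\in\psi(E)$, let $W(y)$ be the supremum of $1/J_\psi$ over $\psi^{-1}(y)$. Given $t>0$, use (T2) to choose $\xi(y)\in\psi^{-1}(y)$ with
$$1/J_\psi(\xi(y))\ge\tfrac12\min(W(y),t).$$
The set $\Sigma=\xi(\psi(E))$ has dimension at most $e$, and it lies in a definable family with $t$ as an extra parameter. The map $\psi$ is one-to-one on $\Sigma$, and its $e$-dimensional Jacobian along $\Sigma$ is at most $J_\psi$. By the area formula and (T3),
$$\int_{\psi(E)}\frac{d\mathcal H^e(y)}{J_\psi(\xi(y))}\le\mathcal H^e(\Sigma)\le C.$$
Letting $t\to\infty$ gives $\int W\,d\mathcal H^e\le C$. Now (3) follows from Markov's inequality. The coarea formula (Federer 1969, 3.2.22) gives
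$$\int_Eg\,dw=\int_{\psi(E)}\int_{\psi^{-1}(y)}\frac{g}{J_\psi}\,d\mathcal H^{q-e}\,d\mathcal H^e(y),$$
and (4) follows on bounding $1/J_\psi$ by $W(y)$. □

Let $\Omega$ be the set of interior points of $I$ near which $\Phi$ is $C^2$ and has rank $d$. An open set on which $\Phi$ has constant rank less than $d$ has a null image, so it is empty by Assumption 1. Hence $|\Omega|=1$ by (T1). Put $J=J_\Phi$ on $\Omega$ and $J=0$ elsewhere.

Fix $\delta\in[2^{-L},1]$, and define measures on the fibres of $\Phi$ by
$$\mu_y(B)=\int_{B\cap\{\Phi=y,\ J\ge\delta\}}J^{-1}\,d\mathcal H^m .$$
By the coarea formula, for Borel sets $B\subseteq I$ and $R\subseteq S$,
$$\int_R\mu_y(B)\,dy=\big|B\cap\Phi^{-1}(R)\cap\{J\ge\delta\}\big|.\tag{5}$$
In particular, $\mu_y(I)\le\rho_1(y)$ a.e.

We will need to choose, definably, a point $y$ that nearly maximizes $\mu_y(B)$. Integrals need not be definable, so we first construct a substitute.

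LEMMA 3. *Under Assumption 1, there is a function $\tilde\mu_y(B)\ge0$, definable jointly in $y$, $\delta$ and the axis-parallel box $B$, such that*
$$\tilde\mu_y(B)\le\mu_y(B)\le CL^\nu\big(\tilde\mu_y(B)+2^{-kL}\big).\tag{6}$$

PROOF. For each set $\alpha$ of $d$ coordinates, let $\Delta_\alpha$ be the corresponding minor of the derivative of $\Phi$. Then $J^2=\sum_\alpha\Delta_\alpha^2$. Partition $\{J\ge\delta\}$ into definable sets $\Omega_\alpha$ according to which $|\Delta_\alpha|$ is largest, breaking ties in a fixed order.

On a fibre of $\Phi$, the projection $z\mapsto z_{\alpha^c}$ onto the other $m$ coordinates has Jacobian $|\Delta_\alpha|/J$. The area formula gives
$$\mu_y(B)=\int_{[0,1]^m}\varphi(t)\,dt,\qquad \varphi(t)=\sum_\alpha\ \sum_{z\in B\cap\Omega_\alpha:\ \Phi(z)=y,\ z_{\alpha^c}=t}\frac1{|\Delta_\alpha(z)|}.$$
The points in the inner sum are isolated, by the inverse function theorem, so their number is bounded by (T1). Thus $\varphi$ is definable in $(t,y,\delta,B)$, and $0\le\varphi\le C/\delta$. If $\Phi$ is globally subanalytic, so is $\varphi$, and by (T4) we may take $\tilde\mu=\mu$.

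In general, put $\varphi_m=\varphi$ and, for $i=m,\dots,1$,
$$\varphi_{i-1}(t_1,\dots,t_{i-1})=\sup_{\lambda>0}\ \lambda\,\big|\{t_i\in[0,1]:\varphi_i(t_1,\dots,t_i)\ge\lambda\}\big|.$$
The sets here are unions of boundedly many intervals, so their lengths are definable. Hence each $\varphi_i$ is definable, and it obeys the same upper bound as $\varphi$.

Write $\int\varphi_i\,dt_i=\int_0^{C/\delta}|\{\varphi_i\ge\lambda\}|\,d\lambda$ and split the integral at $\lambda=2^{-kL}$. This yields
$$\varphi_{i-1}\le\int_0^1\varphi_i\,dt_i\le2^{-kL}+\varphi_{i-1}\log(C2^{kL}/\delta)\le2^{-kL}+CL\varphi_{i-1}.$$
Iterating $m$ times proves (6) with $\tilde\mu_y(B)=\varphi_0$. □

For $K\ge1$, define
$$Y=\{y\in S:\tilde\mu_y(I)\le K\}.$$
Up to a null set, $Y$ contains $\{\rho_1\le K\}$, so it is nonempty. By (6), $\mu_y(I)\le CKL^\nu$ for every $y\in Y$. For dyadic cubes $Q\subseteq I$ and $R\subseteq S$, let
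$$\mu^*(Q,R)=\sup_{y\in R\cap Y}\mu_y(Q),$$
where the supremum of the empty set is $0$.

If one point $y\in R\cap Y$ were used for all cubes $Q$ of a given size, the sum of $\mu_y(Q)$ over $Q$ would be at most $CKL^\nu$. The following maximal inequality says that, on average over $R$, little is lost when every $Q$ chooses its own worst point.

THEOREM 4. *Under Assumption 1, for $0\le l\le L$,*
$$D^{-l}\sum_{Q,R}\mu^*(Q,R)\le CKL^{2\nu},$$
*where the sum is over all dyadic cubes $Q\subseteq I$ and $R\subseteq S$ of side $2^{-l}$.*

PROOF. Let $s=2^{-l}$, and let $B(z)$ be the closed cube with centre $z$ and side $2s$. For $w=(z,y')\in[0,1]^{k+d}$, define
$$g(w,y)=\tilde\mu_y(B(z))\,1\{\|y-y'\|_\infty\le s\},\qquad G(w)=\sup_{y\in Y}g(w,y).$$
If $w\in Q\times R$, then (6) gives $\mu^*(Q,R)\le CL^\nu(G(w)+s^k)$. Averaging over $w\in Q\times R$ and summing over the $s^{-k-d}$ pairs, we obtain
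$$s^d\sum_{Q,R}\mu^*(Q,R)\le CL^\nu\Big(s^{-k}\int G(w)\,dw+1\Big).\tag{7}$$

The function $G$ is finite. By (T2), there is a map $\psi:[0,1]^{k+d}\to Y$, definable jointly in $(w,s,\delta,K)$, such that $g(w,\psi(w))\ge G(w)/2$. For $0\le e\le d$, let $E_e$ be the set of interior points near which $\psi$ is $C^1$ with rank $e$. These open sets cover almost all of the cube.

Fix $e$ and $y\in Y$, and let $F=E_e\cap\psi^{-1}(y)$. The set $F$ has dimension at most $k+d-e$. Since $\tilde\mu\le\mu$,
$$g(w,y)\le\int 1\{\|w-(z',y)\|_\infty\le s\}\,\mu_y(dz').$$
Fubini's theorem and (T3) therefore give
$$\int_Fg(w,y)\,d\mathcal H^{k+d-e}(w)\le Cs^{k+d-e}\mu_y(I)\le CKL^\nu s^k .$$
Apply (4) on each $E_e$ to the function $w\mapsto g(w,\psi(w))$. The result is $\int G\le CKL^\nu s^k$. Substituting this into (7) proves the theorem. □

## 4. Computing transient densities.

Fix $T\ge1$. For $K\ge1$, put
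$$\eta=\eta(K)=\max_{0\le j\le T}\int_{\{\rho_j>K\}}\rho_j(y)\,dy .$$
The number $K$ is used only in the analysis. For every Borel set $B\subseteq S$ and $j\le T$,
$$P(X(j)\in B)\le K|B|+\eta.\tag{8}$$
The same bound holds for $Z(j)=(X(j-1),U(j))$ and $B\subseteq I$. Since $Z(j)\in\Omega$ a.s., (3) and (8) imply that
$$P\big(J(Z(j))<2\delta\big)\le P\big(X(j)\in\Phi\{0<J<2\delta\}\big)\le CK\delta+\eta.\tag{9}$$

We first bound the bias. The densities $\rho_j$ may be very rough. However, once a little mass is removed, their variation grows at most exponentially in $j$, and the fine grid can absorb that growth.

PROPOSITION 5. *Under Assumption 1, there is a constant $c\in(0,1]$, depending only on $\Phi$, such that with $\delta=2^{-cL/T}$,*
$$\beta\stackrel{\triangle}{=}\max_{0\le j\le T}\|v_j-\rho_j\|_1\le CT(\eta+K\delta).$$

PROOF. Since $\beta\le2$, we may assume that $\delta\le1/2$. We choose $c$ below. Write $\Phi'$ and $\Phi''$ for the derivatives of $\Phi$ on $\Omega$.

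On a line parallel to an axis, each component of $\Phi$ takes values in $[0,1)$ and has boundedly many intervals of monotonicity. Hence $\int_\Omega\|\Phi'\|\le C$. The same argument applied to the entries of $\Phi'$ shows that the integral of $\|\Phi''\|$ over $\{\|\Phi'\|<\delta^{-1}\}$ is at most $C/\delta$. By Markov's inequality, the open set
$$O=\{z\in\Omega:\|\Phi'(z)\|<\delta^{-1},\ \|\Phi''(z)\|<\delta^{-2}\}$$
satisfies $|I\setminus O|\le C\delta$. By (T1) and (T3), the $2\delta$-neighbourhood of $\partial O$ also has measure at most $C\delta$.

Let $\tau(t)=\min(1,(t-1)^+)$, and define the cutoff
$$\chi(z)=\tau\big(\operatorname{dist}(z,\mathbb R^k\setminus O)/\delta\big)\,\tau\big(J(z)/\delta\big).$$
By (8) and (9), $P(\chi(Z(j))<1)\le C(\eta+K\delta)$. Let $\tilde{\mathcal P}v$ be the density of the image of $\chi(z)v(x)\,dz$ under $\Phi$, and set $\tilde\rho_j=\tilde{\mathcal P}^j1$. Then $0\le\tilde\rho_j\le\rho_j$, and
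$$\|\rho_j-\tilde\rho_j\|_1=1-E\prod_{i=1}^j\chi(Z(i))\le CT(\eta+K\delta).\tag{10}$$

Let $V_i$ be the $i$th column of $\Phi'^{\top}(\Phi'\Phi'^{\top})^{-1}$. The support of $\chi$ is a compact subset of $O$, on which $\det(\Phi'\Phi'^{\top})=J^2\ge\delta^2$. By Cramer's rule, $\chi V_i$ is a Lipschitz vector field whose size and Lipschitz constant are bounded by a fixed power of $1/\delta$. For a smooth test function $f$,
$$\int(\partial_if)\,\tilde{\mathcal P}v\,dy=\int v(x)\Big[\operatorname{div}\big((f\circ\Phi)\chi V_i\big)-(f\circ\Phi)\operatorname{div}(\chi V_i)\Big]dz .$$
Let $\|v\|_{BV}$ be the sum of $\|v\|_1$ and the total variation of $v$ on the open cube. Taking the supremum over $|f|\le1$ shows that
$$\|\tilde{\mathcal P}v\|_{BV}\le\delta^{-\kappa}\|v\|_{BV}$$
for a constant $\kappa>0$ depending only on $\Phi$.

Take $c=1/(\kappa+1)$, so that $2^{-L}=\delta^{(\kappa+1)T}$. The $L^1$ Poincaré inequality on each dyadic cube gives, for $j\le T$,
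$$\|\Pi_L\tilde\rho_j-\tilde\rho_j\|_1\le C2^{-L}\delta^{-\kappa T}\le C\delta .$$
Put $\tilde v_j=(\Pi_L\tilde{\mathcal P})^j1$. Both operators are $L^1$ contractions, and
$$\tilde v_j-\tilde\rho_j=\Pi_L\tilde{\mathcal P}(\tilde v_{j-1}-\tilde\rho_{j-1})+(\Pi_L\tilde\rho_j-\tilde\rho_j).$$
Thus $\|\tilde v_j-\tilde\rho_j\|_1\le CT\delta$, and (10) gives $\|\tilde v_j-\rho_j\|_1\le CT(\eta+K\delta)$.

Finally, $0\le\tilde v_j\le v_j$ and $\int v_j=\int\rho_j=1$. Hence $\|v_j-\tilde v_j\|_1=1-\int\tilde v_j\le\|\rho_j-\tilde v_j\|_1$, and the result follows. □

We can now prove the main estimate.

THEOREM 6. *Under Assumption 1, there are constants $C,c>0$, depending only on $\Phi$, such that for all positive integers $T,L,N$ and all $K\ge1$,*
$$E\|\hat\rho-\rho_T\|_1\le C\left[\Big(\frac{K^3L^{1+2\nu}T}{N}\Big)^{1/2}+T^2\eta(K)+T^2K\,2^{-cL/T}\right],\tag{11}$$
*and the mean cost is at most $CNLT$.*

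*If each of the $N$ replicates is instead started from an independent uniform point of $R_b(y)$, for some $b\ge0$, the same bounds hold with $\Pi_b\rho_T$ in place of $\rho_T$.*

PROOF. The cost was bounded in Proposition 1. Take $c$, $\delta$ and $\beta$ from Proposition 5, and define $\mu_y$ and $Y$ with this $\delta$. We discard a small part of the population, for the purposes of the analysis only, and then bound the variance of the remainder.

*Step 1: truncation.* For $1\le j\le T$, let
$$H_j=\{z=(x,u):J(z)\ge\delta,\ \Phi(z)\in Y,\ v_{j-1}(x)\le2K\}.$$
Define $M_j'\le M_j$ on the same particles as follows. Put $M_0'=1$, and let a particle $z$ of level $L$ contribute $1_{H_j}(z)M'_{j-1}(x)$ to $M_j'$. Write $v_j'=EM_j'$ and $e_j=\int(v_j-v_j')$. By (1) and (2),
$$e_j\le e_{j-1}+\int_{I\setminus H_j}v_{j-1}(x)\,dz\le e_{j-1}+\beta+P(Z(j)\notin H_j).$$

The probability that the first condition in $H_j$ fails is bounded by (9). For the second, $|S\setminus Y|\le|\{\rho_1>K\}|\le\eta/K$, so (8) gives $P(X(j)\notin Y)\le2\eta$. For the third, note that $\rho_{j-1}\le v_{j-1}-\rho_{j-1}$ wherever $v_{j-1}>2K$ and $\rho_{j-1}\le K$. It therefore fails with probability at most $\beta+\eta$. Summing over $j$,
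$$e_T\le CT^2(\eta+K\delta).\tag{12}$$

*Step 2: the variance of one stage.* Fix $j$ and a target $y$, and put $\omega(z)=1_{H_j}(z)v'_{j-1}(x)$. Then
$$0\le\omega\le2K\,1\{J\ge\delta,\ \Phi\in Y\}.\tag{13}$$
Let $h_l(z)$ be the expected contribution to $M_j'(y)$ of a particle $z$ of level $l$. Then $h_L=\omega$. For $l<L$ and $Q=Q_l(z)$, the argument for (1), started from this one particle, gives
$$h_l(z)=\frac{g_Q(y)}{D^l|Q\cap A_l(y)|},\qquad\text{where}\quad g_Q(y)=D^L\int_{Q\cap A_L(y)}\omega\,dz.$$

The sums of $h_l$ over the particles of level $l$, for $0\le l\le L$, form a martingale with terminal value $M_j'(y)$. Its initial value is the constant $v_j'(y)$. Given the earlier levels, the sum at level $l$ consists of independent terms, one for each attempt. Each term is either $0$ or the value of $h_l$ at the child. Bounding the variance of each term by its second moment, and using (1), we get
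$$\operatorname{var}M_j'(y)\le\sum_{l=1}^L\Gamma_l(y)+D^L\int_{A_L(y)}\operatorname{var}M'_{j-1}(x)\,dz,\tag{14}$$
where $\Gamma_l(y)=D^l\int_{A_l(y)}h_l^2\,dz$. Note also that $\Gamma_0=(v_j')^2$.

*Step 3: integration over the target.* By (2) and (13), $\int\Gamma_L\le4K^2$. Now let $l<L$, and let $y$ lie in a dyadic cube $R$ of side $2^{-l}$. Then
$$\Gamma_l(y)=D^{-l}\sum_Q\frac{g_Q(y)^2}{|Q\cap\Phi^{-1}(R)|},$$
where cubes with zero denominator are omitted. From (5) and (13),
$$g_Q(y)\le2KD^L\int_{R_L(y)\cap Y}\mu_{y'}(Q)\,dy'\le2K\mu^*(Q,R).$$
Moreover,
$$\int_Rg_Q(y)\,dy=\int_{Q\cap\Phi^{-1}(R)}\omega\,dz\le2K|Q\cap\Phi^{-1}(R)|.$$
Using one of these bounds for each factor $g_Q$ cancels the denominator. Theorem 4 then yields
$$\int_S\Gamma_l\,dy\le4K^2D^{-l}\sum_{Q,R}\mu^*(Q,R)\le CK^3L^{2\nu}.$$
Integrating (14) and using (2) again,
$$\int\operatorname{var}M_j'\le CK^3L^{1+2\nu}+\int\operatorname{var}M'_{j-1}.$$
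The integrated variances of successive stages therefore add. Including the bound on $\int\Gamma_0$ for $j=T$, we obtain
$$\int_SE\big[M_T'(y)^2\big]\,dy\le CK^3L^{1+2\nu}T.\tag{15}$$

*Step 4: conclusion.* Let $\hat\rho'$ be the average of the $N$ truncated counts. Then
$$E\|\hat\rho-\rho_T\|_1\le E\|\hat\rho-\hat\rho'\|_1+E\|\hat\rho'-v_T'\|_1+\|v_T'-v_T\|_1+\beta.$$
The first and third terms equal $e_T$. By the Cauchy–Schwarz inequality and (15), the second is at most $C(K^3L^{1+2\nu}T/N)^{1/2}$. Now (11) follows from (12) and Proposition 5.

Randomizing the starting point applies $\Pi_b$ to the mean, the second moment and the expected cost of a replicate. Since $\Pi_b$ preserves integrals and is an $L^1$ contraction, the last assertion follows in the same way. □

REMARK 4. Suppose that $\rho_j\le K$ for all $j\le T$, and let $\epsilon\le1/2$. Taking $L$ of order $T\log(KT/\epsilon)$ gives error $\epsilon$ at mean cost at most
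$$CK^3\,T^{4+2\nu}\,\epsilon^{-2}\log^{2+2\nu}(KT/\epsilon).$$

REMARK 5. Time-homogeneity is not essential. Step $j$ may use a map $\Phi_j$ from a fixed finite collection of maps satisfying Assumption 1. The proofs are unchanged if $J$, $\chi$ and $Y$ are defined separately for each map, and the maximum defining $\eta$ also includes the densities $\mathcal P_j1$.

In the setting of Remark 5, the dependence on $K$ cannot simply be removed, even by an algorithm that knows the maps. The proof uses the familiar encoding of a tape by a point of the square (Moore 1990).

PROPOSITION 7. *Suppose that one-way functions exist. There is a finite collection of piecewise affine maps, with $d=2$ and $m=1$, satisfying Assumption 1, for which the following holds. No randomized algorithm, given $\Phi_1,\dots,\Phi_T$ from the collection and access to the binary digits of $y$, estimates $\rho_T$ with expected $L^1$ error at most $1/10$ in mean time polynomial in $T$.*

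PROOF. Regard the binary digits of the two coordinates as the two halves of a tape, initially filled with independent fair bits. Shifting the tape is the baker's map or its inverse. Take these two maps, together with four operations on the cells at the head: a swap, a copy, overwriting a cell by the NAND of two others, and overwriting a cell by $1\{u\ge1/2\}$. All six are piecewise affine, with $\mathcal P1\le2$.

By Håstad et al. (1999), there is a polynomial-time generator $G:\{0,1\}^q\to\{0,1\}^{2q}$ whose output no polynomial-time test can distinguish from uniform. In time polynomial in $q$, we can write down a sequence of our maps that applies $G$ to $q$ cells, places the result in the first $2q$ cells, and refreshes every other cell used. Then $\rho_T\ge2^q$ wherever $\rho_T>0$.

Suppose that an algorithm as described exists, with mean time at most a polynomial $t(q)$. Given a string of length $2q$, extend it by random digits to a point $y$. Accept if the algorithm stops within $10t(q)$ steps with an output of absolute value at most $11$.

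If the string is uniform, so is $y$, and two applications of Markov's inequality show that we accept with probability at least $4/5$. If the string is an output of $G$, then $y$ has density $\rho_T$. For $q\ge5$, acceptance then forces an error of at least $\rho_T(y)/2$. Its probability is thus at most twice the expected $L^1$ error, hence at most $1/5$. This test distinguishes the two cases, a contradiction. □

## 5. Computing steady-state densities.

We return to a single map $\Phi$ and impose two conditions on the marginal densities.

ASSUMPTION 2. *For some $p\in(1,\infty]$, $\sup_j\|\rho_j\|_p<\infty$.*

ASSUMPTION 3. *There are a density $\pi$ and constants $A<\infty$ and $\theta\in(0,1)$ such that $\|\rho_j-\pi\|_1\le A\theta^j$ for all $j$.*

REMARK 6. The limit $\pi$ is necessarily stationary. Assumption 3 concerns only the uniform initial distribution and does not require Harris recurrence. Assumption 2 holds if $\pi\in L^p$ and $\inf\pi>0$, because then $\rho_j\le\pi/\inf\pi$.

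Given a budget $n$ and a horizon $T$, let $\hat\pi_n$ be the look-back density estimator with
$$L=T^2,\qquad N=\lceil n/T^3\rceil.$$
Put $\gamma=(p-1)/(2p+1)$ if $p<\infty$, and $\gamma=1/2$ if $p=\infty$.

THEOREM 8. *Suppose that Assumptions 1–3 hold. There are constants $a$ and $C$, depending on $\Phi$ and on the constants in those assumptions, with the following property. If $n\ge2$ and $a\log n\le T\le n^{1/3}$, then $\hat\pi_n$ has mean cost at most $Cn$, and*
$$E\|\hat\pi_n-\pi\|_1\le C\,T^{3+2\nu}\,n^{-\gamma}.$$
*In particular, if $p=\infty$ and $T=\lceil a\log n\rceil$, the error is $O(n^{-1/2}\log^{3+2m}n)$. If $\Phi$ is also globally subanalytic, it is $O(n^{-1/2}\log^3n)$.*

PROOF. Since $NLT\le2n$, the cost bound follows from Proposition 1. Choose $a$ so that $T\ge a\log n$ implies $\theta^T\le n^{-1}$ and $2^{-cT}\le n^{-2}$. By Theorem 6 and Assumption 3,
$$E\|\hat\pi_n-\pi\|_1\le C\big[K^{3/2}T^{3+2\nu}n^{-1/2}+T^2\eta(K)+T^2Kn^{-2}+n^{-1}\big].$$
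If $p=\infty$, take $K=\sup_j\|\rho_j\|_\infty$, so that $\eta(K)=0$. If $p<\infty$, then $\eta(K)\le K^{1-p}\sup_j\|\rho_j\|_p^p$. The choice $K=n^{1/(2p+1)}$ gives $K^{3/2}n^{-1/2}=K^{1-p}=n^{-\gamma}$. □

REMARK 7. The user need not know any of the constants, or $p$. The choice $T=\lceil\log^2n\rceil$ is admissible for all large $n$, and it only doubles the power of the logarithm.

REMARK 8. Assumption 3 may be weakened to $\|\Pi_{b_j}\rho_j-\pi\|_1\le A\theta^j$ for known integers $b_j\ge0$. One then uses the randomized start of Theorem 6 with $b=b_T$, and the proof of Theorem 8 is unchanged.

## 6. Examples.

We give three examples, with no noise, with noise entering only some coordinates, and with discrete noise.

EXAMPLE 1. Let $m=0$ and $\Phi(x)=F(x)\bmod1$, where $F:\mathbb R^d\to\mathbb R^d$ is polynomial. Since $F$ is bounded on $S$, the map $\Phi$ is semialgebraic. Every power of the transition kernel is a point mass.

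Suppose that $\Phi$ lies in the class of piecewise expanding maps studied by Saussol (2000), in which the expansion dominates the local complexity of the discontinuity set. He shows that $\mathcal P$ is then power bounded and quasi-compact on a Banach space that contains the constants and embeds in $L^\infty$. Suppose also that the map is mixing, in the sense that $1$ is a simple eigenvalue and is the only one on the unit circle.

Assumptions 1–3 then hold with $p=\infty$. By Theorem 8, the invariant density is computed to accuracy $\epsilon$ at a mean cost per point of $O(\epsilon^{-2}\log^6(1/\epsilon))$, for every $d$. By comparison, a uniform grid of mesh $\epsilon$ has $\epsilon^{-d}$ cells.

EXAMPLE 2. Consider a generalized semi-Markov process observed at event epochs. It has $s$ discrete states and $q$ clocks running at unit speed, with at least one clock active in each state. Routing probabilities are arbitrary, and events may be cancelled. Suppose that the clock distributions have quantile functions definable in a common o-minimal structure, and hazard rates in $[\lambda_1,\lambda_2]\subset(0,\infty)$. Hyperexponential distributions qualify.

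Represent the discrete state by a fresh uniform point in one of $s$ equal subintervals of $[0,1)$. Represent an active clock with reading $t$ by $1-e^{-\lambda_1t}$, and an inactive clock by a fresh uniform variable. The resulting map $\Phi$ is tame. The uniform start corresponds to exponential initial clocks of rate $\lambda_1$.

The history of events, epochs and states up to the $j$th event fixes the lifetimes of the expired clocks, and only bounds the other lifetimes from below. Given that history, the active readings are therefore independent, each with density at most $\lambda_2e^{-\lambda_1t}$. In the new coordinates,
$$\rho_j\le s(\lambda_2/\lambda_1)^q\qquad(j\ge0).$$
Assumptions 1 and 2 thus hold with $p=\infty$. Whenever the chain also satisfies Assumption 3, the joint stationary density of the state and all the clocks is computed at rate $n^{-1/2}$, up to a power of $\log n$.

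EXAMPLE 3. Let $X(j)=rX(j-1)+(1-r)B(j)$, where $1/2<r<1$ and the $B(j)$ are independent fair bits. The update is semialgebraic, and the stationary law is a Bernoulli convolution. For almost every $r$, it has a density $\pi$ that lies in every $L^p$ with $p<\infty$ (Shmerkin 2019) and in a Sobolev space $H^\alpha$ for some $\alpha\in(0,1)$ (Peres and Schlag 2000). Fix such an $r$.

Drive a stationary version $X^*$ by the same bits. Then $X(j)=W_j+r^jX(0)$ and $X^*(j)=W_j+r^jX^*(0)$, where $W_j$ depends only on the bits. Let $f_j$ be the uniform density on $[-r^j,r^j]$. The convolution of $f_j$ with the law of $r^jX^*(0)$ equals $1/(2r^j)$ on $[0,r^j]$. Hence $\rho_j\le2\,\pi*f_j$, and Assumption 2 holds for every finite $p$.

Next, $X(j)$ and $X^*(j)$ lie in the same dyadic interval of length $2^{-b}$ unless $X^*(j)$ is within $r^j$ of an endpoint. Therefore
$$\|\Pi_b\rho_j-\pi\|_1\le2\|\pi\|_2\,(2^{b+1}r^j)^{1/2}+C2^{-\alpha b}.$$
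Remark 8 applies with $b_j=\lfloor(j/2)\log_2(1/r)\rfloor$. With $T=\lceil\log^2n\rceil$, the error is $O(n^{-1/2+\epsilon})$ for every $\epsilon>0$, however small $\alpha$ may be.

## 7. Conclusions.

For tame recursions whose marginal densities are bounded and converge geometrically, the dimension-independent rate of Henderson and Glynn (2001) can be attained, in $L^1$ and up to logarithms, without a transition density. The ability to evaluate the update rule at chosen inputs is enough. Tameness supplies the control of the Jacobian and the regularity that would otherwise have to be assumed.

Our results concern rates of convergence, and we have not tested the estimator numerically. The following questions remain open.

(1) Can the logarithmic factors be removed?

(2) Does a uniform $L^2$ bound already give the exponent $1/2$? Theorem 8 gives $1/5$.

(3) What is possible when a performance measure has a density but the state does not?

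(4) For which models can the constants, as well as the exponent, be controlled as the dimension grows?
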